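\documentclass[aps,prx,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\gen}{\mathcal{E}_{\rm gen}}
\newcommand{\tar}{\mathcal{E}_{\rm tar}}

\begin{document}

\title{A square-root law for the diversity of states generated by random monitored circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sequential quantum generative models reuse a small ancilla to produce exponentially many measurement trajectories, but repeated measurement also draws the outputs together. We determine how many distinguishable states survive. We measure diversity by the logarithm of the number of states needed to approximate the generated ensemble within a fixed Wasserstein distance. For independent Haar-random unitaries without feed-forward, with system dimension $d_A\to\infty$ and $N_B=o(d_A)$ ancilla qubits, we find its leading asymptotics, including the constant. From a single input, diversity equals the length of the measurement record up to a sharp depth of order $\sqrt{d_A/N_B}$. Beyond that depth it stays on a plateau of order $\sqrt{d_AN_B}$ for every input ensemble, whereas the Haar ensemble has diversity of order $d_A$. The plateau is reached while the sensitivity to Haar inputs is still close to one. At fixed ancilla size, an $O(\sqrt{d_A})$ ceiling also holds for deep circuits of independent unitary 2-designs, and for deep layerwise-trained circuits in which each step suffers two random Pauli-string rotations by a fixed small angle. In all of these models, the mean generative power on the Haar target vanishes at large $d_A$, uniformly in depth.
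\end{abstract}

\maketitle

\section{Introduction}

Measuring part of a quantum system turns one state into an ensemble of states. This underlies deep thermalization~\cite{ho} and, given enough ancillas, allows any ensemble of pure states to be approximated~\cite{tran}. Sequential architectures replace a large ancilla by $N_B$ qubits that are measured and reset $T$ times. Examples are the quantum denoising diffusion probabilistic model (QuDDPM)~\cite{quddpm} and holographic deep thermalization~\cite{hdt}. Their appeal rests on the count of $2^{N_BT}$ trajectories, which suggests that depth can supply any desired amount of diversity.

Mo, Zhang and Zhuang~\cite{mo} identified an opposing effect, which they call overconcentration. Along a fixed trajectory, different inputs approach a common output. For Haar-random circuits this takes a number of steps of the order of the system dimension $d_A$, as also found in studies of purification and information lifetime~\cite{fhh,deluca,lifetime}. They argued qualitatively that the number of useful trajectories saturates once concentration has set in, proposed a truncated QuDDPM, and asked how to locate the best truncation point. These remarks raise a quantitative question: how much diversity can a monitored circuit generate, and at what depth does it stop gaining any?

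In this work we answer that question for Haar-random circuits at large $d_A$, to leading order and with an explicit constant. Diversity saturates at a depth of order $\sqrt{d_A/N_B}$, long before concentration occurs. At any fixed resolution, an arbitrarily deep circuit generates only $\exp[\Theta(\sqrt{d_AN_B})]$ distinguishable states, out of $\exp[\Theta(d_A)]$ available. At fixed ancilla size we also prove a ceiling of this order for 2-design circuits, and for trained circuits with small random coherent errors of a specified form. No replica limit is used.

The closest earlier results concern either the state conditioned on the entire record~\cite{mo,fhh,deluca,lifetime} or frame potentials of fixed order~\cite{hdt,lami}. Neither determines the number of distinguishable outputs. Information dimensions of state ensembles were studied in Ref.~\cite{anza}. A balance between entropy and contraction, similar to the one found here, is familiar from dimension formulas for random dynamical systems~\cite{ly}. There the system is fixed and the resolution tends to zero, while we fix the resolution and let the system grow.

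\section{Overview}

We establish three results.

First, we prove a limit law for the diversity of Haar-random monitored circuits (Theorem~\ref{thm:main}). Randomness from the input and randomness from the measurements add without loss until they meet an explicit ceiling. The law gives the smallest depth at which a single input attains the plateau. At this depth the loss of input sensitivity is still negligible.

Second, we prove a depth-independent ceiling under a second-moment condition on each step (Theorem~\ref{thm:robust}). The unitary at a given step may depend arbitrarily on the target and on all earlier unitaries, as it does in layerwise training.

Third, we show that hypotheses of this kind are needed. Feed-forward removes the ceiling, and so does an exactly tuned circuit whose measurements reveal nothing about the system.

Sections~\ref{sec:model} and~\ref{sec:metric} define the model and the diversity metric. The three results appear in Secs.~\ref{sec:haar}--\ref{sec:avoid}, and Sec.~\ref{sec:discussion} discusses their scope. Proofs are given in the appendices.

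\section{Sequential measurement-assisted models}
\label{sec:model}

A system $A$ of dimension $d_A=2^{N_A}$ interacts with an ancilla $B$ of dimension $d_B=2^{N_B}$, where $N_A,N_B\ge1$. At step $t$ the ancilla is prepared in $|\bm0\rangle$, a unitary $U_t$ acts on $AB$, and the ancilla is measured in the computational basis. The Kraus operators are
\begin{equation}
K_{t,z}={}_B\langle z|U_t|\bm0\rangle_B,\qquad K_{\bm z}=K_{T,z_T}\cdots K_{1,z_1}.
\end{equation}
To sample the generated ensemble $\gen$, draw a pure state $\phi$ from the input ensemble $\calE_0$, draw $\bm z$ with probability $\|K_{\bm z}\phi\|^2$, and output the normalized vector $K_{\bm z}\phi$.

The unitaries do not depend on the outcomes, so there is no feed-forward. When they are random, they are drawn once and used for every shot. Thus $\gen$ is always the ensemble of one realized circuit.

\section{A metric for output diversity}
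\label{sec:metric}

Let $F(\psi,\psi')=|\langle\psi|\psi'\rangle|^2/(\|\psi\|^2\|\psi'\|^2)$. Let $W_2$ be the 2-Wasserstein distance built on the trace distance $\sqrt{1-F}$. For a target $\tar$, Ref.~\cite{mo} defines accuracy, generative power and input sensitivity as
\begin{equation}
\mathcal A=1-W_2(\gen,\tar),\qquad
\mathcal G=1-\E_{\phi\sim\calE_0}W_2(\gen(\phi),\tar),\qquad
\mathcal S=1-\E_{\bm z}\tr\rho_{\bm z}^2 .
\end{equation}
Here $\gen(\phi)$ is generated from the single input $\phi$, and $\rho_{\bm z}$ is the mean output given the record $\bm z$.

{\em Diversity.---} For $\epsilon>0$, let $H_\epsilon(\calE)$ be the logarithm of the smallest number of states in an ensemble within $W_2$ distance $\epsilon$ of $\calE$. This is the usual quantization entropy~\cite{gl}. Sending each state to the nearest element of a finite set $\mathcal C$, called a codebook, gives
\begin{equation}
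H_\epsilon(\calE)=\ln\min\Big\{|\mathcal C|:\ \E_{\psi\sim\calE}\max_{y\in\mathcal C}F(\psi,y)\ge1-\epsilon^2\Big\}.
\end{equation}
By the triangle inequality,
\begin{equation}
H_{\epsilon+1-\mathcal A}(\tar)\le H_\epsilon(\gen).
\end{equation}
A bound on diversity therefore limits the accuracy on all sufficiently rich targets at once.

For example, a Haar-random state satisfies $\Pr[F(\psi,y)>a]=(1-a)^{d_A-1}$. A union bound gives
\begin{equation}
\E_{\psi\sim{\rm Haar}}\max_{y\in\mathcal C}F(\psi,y)\le\frac{1+\ln|\mathcal C|}{d_A-1}.
\label{eq:haar}
\end{equation}
Together with a net of the unit sphere, this shows that the Haar ensemble has $H_\epsilon=\Theta(d_A)$ for fixed $\epsilon\in(0,1)$.

\section{Saturation in Haar-random monitored circuits}
\label{sec:haar}

\subsection{The square-root law}

The natural units of depth and entropy are
\begin{equation}
\ell=\sqrt{\frac{d_A}{ch}},\qquad \Lambda=h\ell=\sqrt{\frac{d_Ah}{c}},\qquad\text{where}\quad h=\ln d_B,\quad c=1-\frac1{d_B}.
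\end{equation}
The resolution enters through one function $R(\epsilon)$. The map
\begin{equation}
x(\theta)=\frac{\sin\theta}{\theta}\,e^{\theta\cot\theta}
\end{equation}
decreases from $e$ to $0$ on $(0,\pi)$. Let $\theta(x)$ be its inverse, and set $\nu(dx)=\theta(x)\,dx/(\pi x)$ on $(0,e)$. For $\epsilon\in(0,1)$, define $\lambda\in(0,e)$ and $R(\epsilon)$ by
\begin{equation}
\epsilon^2=\int\min(x,\lambda)\,\nu(dx),\qquad R(\epsilon)=\int\ln_+(x/\lambda)\,\nu(dx),
\label{eq:R}
\end{equation}
where $\ln_+=\max(\ln,0)$. Since $\int x\,\nu(dx)=1$ (Appendix~\ref{app:products}), $R$ is well defined, positive, continuous and strictly decreasing.

We take the input ensemble to be uniform on $M$ Haar-random states, independent of each other and of the circuit. By unitary invariance, $M=1$ describes any fixed input. We let $M=\infty$ denote the Haar ensemble itself. The following theorem is proved in Appendices~\ref{app:products}--\ref{app:lower}.

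\begin{theorem}
\label{thm:main}
Let the $U_t$ be independent Haar-random unitaries and fix $\epsilon\in(0,1)$. Let $d_A\to\infty$ with $N_B=o(d_A)$, $T/\ell\to s\in(0,\infty]$ and $(\ln M)/\Lambda\to m\in[0,\infty]$. Then, in probability,
\begin{equation}
\frac{H_\epsilon(\gen)}{\Lambda}\longrightarrow
\min\Big\{m+s,\ \min_{0<u\le s}\Big(u+\frac{R(\epsilon)}{u}\Big)\Big\}.
\label{eq:law}
\end{equation}
If $s\ge2\sqrt{R(\epsilon)}$, then $H_\epsilon(\gen)/\Lambda\to2\sqrt{R(\epsilon)}$ in probability for every sequence of input ensembles independent of the circuit.
\end{theorem}

The term $m+s$ counts inputs and trajectories. The other term comes from describing an output in two parts. We first state its last $n=u\ell$ outcomes, at a cost of $nh=u\Lambda$ nats. Whatever happened earlier, these $n$ steps confine the output to an ellipsoid with about $d_A/(cn)$ significant axes. Locating it within the ellipsoid costs a further $R(\epsilon)\Lambda/u$ nats. The two costs balance at $u=\sqrt{R(\epsilon)}$.

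The main work is to show that no codebook does better, even one designed for the realized circuit. All trajectories pass through the same $T$ unitaries, so the outputs are strongly dependent. We show that any ball carrying too much probability contains many trajectories that split from one another at nearly the same time. We then prove that such trajectories almost never end close together.

\subsection{Saturation depth and input sensitivity}

Define
\begin{equation}
T_\star=2\sqrt{\frac{R(\epsilon)\,d_A}{(1-1/d_B)\ln d_B}}.
\end{equation}
For a single input, Theorem~\ref{thm:main} reads
\begin{equation}
H_\epsilon(\gen)=[1+o(1)]\,\min(T,T_\star)\ln d_B .
\end{equation}
At the shorter depths $T=o(\ell)$, one has $H_\epsilon=T\ln d_B-O(1)$ with probability tending to one (Appendix~\ref{app:lower}). To leading order, every measured bit adds one bit of diversity before $T_\star$, and none afterwards.

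For Haar inputs, the diversity instead decreases with depth and meets the same plateau at $T_\star/2$. Beyond $T_\star$, the whole Haar ensemble yields no more diversity, to leading order, than one input state.

Input sensitivity does not register this transition. For Haar inputs and $T/\ell\to s\in(0,\infty)$, Appendix~\ref{app:products} gives
\begin{equation}
\E\mathcal S=1-O(1/\Lambda),
\label{eq:sens}
\end{equation}
in agreement with the early-time expansion of Ref.~\cite{mo}. A Haar-random circuit truncated at $T_\star$ thus has asymptotically full sensitivity together with the largest single-input diversity available at any depth.

\section{A ceiling for 2-design and trained circuits}
\label{sec:robust}

The upper bound needs much less than Haar randomness. Let $Z$ be the Pauli-$Z$ operator of the first ancilla qubit, and let
\begin{equation}
O_t={}_B\langle\bm0|U_t^\dagger ZU_t|\bm0\rangle_B
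\end{equation}
be the observable on $A$ that this qubit probes. We ask that, for some $\chi\in(0,1]$ and every $t$, the conditional law of $U_t$ satisfy
\begin{equation}
\E\big[\,|\langle\psi|O_t|\psi'\rangle|^2\ \big|\ U_1,\dots,U_{t-1}\big]\ge\frac{\chi}{d_A}
\quad\text{for all orthonormal }\psi,\psi'.
\label{eq:cond}
\end{equation}
Appendix~\ref{app:robust} verifies this in two cases.

{\em Designs.---} Independent unitary 2-designs satisfy Eq.~\eqref{eq:cond} with $\chi=1/d_B$. Approximate 2-designs with diamond-norm error at most $1/(2d_Ad_B)$ satisfy it with $\chi=1/(2d_B)$. Local random circuits of polynomial size achieve this error~\cite{bhh}.

{\em Trained circuits with coherent errors.---} Let $W_t$ be any unitary on $AB$, chosen with full knowledge of the input ensemble, the target and the realized unitaries $U_1,\dots,U_{t-1}$. Suppose that the implemented step is
\begin{equation}
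U_t=e^{i\eta P_t}e^{i\eta P_t'}W_t,\qquad 0<\eta\le\pi/4 .
\label{eq:noise}
\end{equation}
Here $P_t,P_t'$ are independent uniform Pauli strings on $AB$ with independent uniform signs. They are drawn after $W_t$ is chosen and then held fixed for all shots. Equation~\eqref{eq:cond} holds with $\chi=\sin^4(2\eta)/(4d_B)$. Later layers are free to compensate for the errors of earlier ones.

\begin{theorem}
\label{thm:robust}
Assume Eq.~\eqref{eq:cond}, let $\epsilon,\delta\in(0,1)$, and set $\Lambda_\chi=\sqrt{d_Ah/\chi}$. For each fixed input ensemble and each $T\ge\Lambda_\chi/h$, with probability at least $1-\delta$,
\begin{equation}
H_\epsilon(\gen)\le\frac{66\ln(5/\epsilon)}{\delta^2\epsilon^4}\,\Lambda_\chi .
\end{equation}
For a single input, this holds for each $T\ge1$.
\end{theorem}

The proof is in Appendix~\ref{app:robust}. At fixed $N_B$, $\epsilon$ and $\delta$, the ceiling is $O(\sqrt{d_A})$ for designs and $O(\sqrt{d_A}/\eta^2)$ for the trained circuits of Eq.~\eqref{eq:noise}. Haar-random circuits satisfy Eq.~\eqref{eq:cond}, so Theorem~\ref{thm:main} shows that the power of $d_A$ in Theorem~\ref{thm:robust} is optimal.

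\begin{corollary}
\label{cor}
Let the target be the Haar ensemble and let $d_A\to\infty$. Suppose either that the unitaries are independent and Haar random with $N_B=o(d_A)$, or that Eq.~\eqref{eq:cond} holds with $N_B/\chi=o(d_A)$. Then $\sup_T\E\mathcal G\to0$.
\end{corollary}

Indeed, fix $\epsilon$ and $\delta$. For any single input and any sequence of depths, the theorems and the trivial bound $H_\epsilon\le Th$ give $H_\epsilon=o(d_A)$ with probability at least $1-\delta-o(1)$. On this event, Eq.~\eqref{eq:haar} and the triangle inequality give $W_2(\gen(\phi),\tar)\ge1-\epsilon-o(1)$. Hence $\E\mathcal G\le\epsilon+\delta+o(1)$.

The corollary is compatible with the approximate designs produced by holographic deep thermalization~\cite{hdt}, which concern moments of fixed order. In Wasserstein distance, however, those ensembles are asymptotically as far from Haar as possible when $N_B=o(d_A)$, at every depth.

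\section{Avoiding saturation}
\label{sec:avoid}

{\em Feed-forward.---} Suppose that each earlier record selects its own independent Haar-random unitary. From a single input one then has $H_\epsilon=Th-O(1)$ with probability tending to one, as long as $Th=o(d_A)$ (Appendix~\ref{app:lower}). Linear growth continues far beyond $T_\star$.

{\em Uninformative measurements.---} Take one ancilla qubit, with $K_{t,0}=I/\sqrt2$ and $K_{t,1}=V_t/\sqrt2$. Let $V_t$ alternate between two generators of a dense subgroup of $SU(d_A)$. Then $O_t=0$, so Eq.~\eqref{eq:cond} fails. The circuit implements a lazy random walk on the group, which converges weakly to Haar measure~\cite{ki}. Thus $\mathcal G\to1$ on the Haar target as $T\to\infty$, for every $d_A$. By Corollary~\ref{cor}, this construction is fragile: with the errors of Eq.~\eqref{eq:noise} at any fixed $\eta$, its mean generative power tends to zero at large $d_A$, uniformly in $T$.

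\section{Discussion and Outlook}
\label{sec:discussion}

Haar-random monitored circuits have two separate time scales. Outputs along a single trajectory merge after a number of steps of order $d_A$~\cite{mo,fhh}. The ensemble as a whole stops gaining diversity much earlier, at $T_\star$. Depth substitutes for ancilla qubits only until $N_BT^2$ is of order $d_A$.

These results are asymptotic, and $T_\star$ is still exponential in $N_A$ at fixed ancilla size. The exact constant is proved only for independent Haar-random unitaries. For trained circuits we have an upper bound under the error model~\eqref{eq:noise}, whose Pauli strings may have any weight. That bound does not obstruct targets of low diversity, such as the circular ensemble of Ref.~\cite{mo}, and it does not identify their best truncation depth.

It remains open whether the same law holds when one unitary is repeated at every step, and what happens under geometrically local errors. It would also be useful to know how the plateau rises when a controller may remember a limited number of past outcomes.

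\appendix

\section{Products of random Kraus operators}
\label{app:products}

In the appendices we write $d=d_A$, $q=d_B$ and $D=dq$. In Appendices~\ref{app:products}--\ref{app:lower} the unitaries are independent and Haar random. The assumption $N_B=o(d)$ implies that $\ell$ and $\Lambda$ tend to infinity and are both $o(d)$.

A word $w$ of length $n$ lists outcomes for $n$ consecutive steps. Its Kraus product $K_w$ is almost surely invertible. Put
\begin{equation}
\hat K_w=q^{n/2}K_w,\qquad \sigma_w=\hat K_w\hat K_w^\dagger/d,\qquad r=\frac{d}{cn}.
\end{equation}
If $n/\ell\to u$, then $nh/\Lambda\to u$ and $r/\Lambda\to1/u$. Haar invariance gives
\begin{equation}
(V_zK_{t,z}V)_z\overset{\rm law}{=}(K_{t,z})_z\qquad\text{for all }V,V_z\in U(d).
\label{eq:inv}
\end{equation}
We write $\mathcal N(\sigma)$ for the centered complex Gaussian law with covariance $\sigma$. If $\psi$ is Haar random and independent of $K_w$, then, given $K_w$, the ray of $\hat K_w\psi$ is distributed as the ray of $g\sim\mathcal N(\sigma_w)$.

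\subsection{Norms and overlaps}

\begin{lemma}
\label{lem:norm}
Let $\psi,\psi'$ be fixed unit vectors, and let $w\ne w'$ be words of length $n$ on the same steps.

(a) The variable $\|\hat K_w\psi\|^2$ has mean $1$ and variance at most $e^{n/d}-1$.

(b) For each $\kappa\in(0,1)$ there is $\gamma_\kappa>0$, depending only on $\kappa$, such that
$\Pr[F(K_w\psi,K_{w'}\psi')>\kappa^2]\le25\,e^{-\gamma_\kappa d/n}$.
\end{lemma}

{\em Proof.} The variable $\|\hat K_w\psi\|^2$ is a product of $n$ independent copies of $qY$, where $Y\sim{\rm Beta}(d,D-d)$. For integers $0\le a\le d/2$,
\begin{equation}
\E(qY)^a=\prod_{i=0}^{a-1}\frac{1+i/d}{1+i/D},\qquad
\E(qY)^{-a}=\prod_{i=1}^{a}\frac{1-i/D}{1-i/d}.
\end{equation}
The first formula holds for every integer $a\ge0$, and $a=1,2$ gives (a). For $a\le d/2$, both expressions are at most $e^{2a^2/d}$. For $\zeta\in(0,1)$, Markov's inequality with $a=\lfloor\zeta d/(4n)\rfloor$ then gives
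\begin{equation}
\Pr\big[\,|\ln\|\hat K_v\psi\|^2|>\zeta\,\big]\le4e^{-\zeta^2d/(8n)}
\label{eq:tail}
\end{equation}
for every word $v$ of length at most $n$.

For (b), consider the last step at which $w$ and $w'$ differ. By Eq.~\eqref{eq:inv}, the normalized states $\psi_1,\psi_2$ just after that step are independent Haar rays. Hence $|\langle\psi_1|\psi_2\rangle|\le\kappa/2$, except with probability $(1-\kappa^2/4)^{d-1}$. The remaining steps apply one independent operator $\hat K_v$ to both states. As in the Johnson--Lindenstrauss argument~\cite{jl}, apply Eq.~\eqref{eq:tail} to the normalizations of the six vectors $\psi_1$, $\psi_2$, $\psi_1\pm\psi_2$ and $\psi_1\pm i\psi_2$. Outside the six exceptional events, polarization shows that the normalized overlap changes by $O(\zeta)$. Taking $\zeta$ to be a small constant multiple of $\kappa$ proves (b). \hfill$\square$

The Born law of $n$ consecutive outcomes has density $\|\hat K_w\psi\|^2$ with respect to the uniform law. By (a), the two laws have mean total variation distance $o(1)$ whenever $n=o(d)$. This is how we will remove the Born weights.

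\subsection{The limiting spectrum}

The measure $\nu$ has moments
\begin{equation}
\int x^j\,\nu(dx)=\frac1{\pi j}\int_0^\pi x(\theta)^j\,d\theta=\frac{j^{j-1}}{j!},\qquad j\ge1.
\label{eq:moments}
\end{equation}
The first equality is integration by parts. For the second, evaluate $j^j/j!=(2\pi i)^{-1}\int e^{j\zeta}\zeta^{-j-1}d\zeta$ along the Hankel contour $\zeta=\theta\cot\theta+i\theta$, $|\theta|<\pi$. On this contour $e^\zeta/\zeta=x(|\theta|)$ and ${\rm Im}(d\zeta/\zeta)=d\theta$.

The same curve appears in the work of Dykema and Haagerup~\cite{dh}. The moments~\eqref{eq:moments} were found for early-time purification by De Luca, Liu, Nahum and Zhou~\cite{deluca}, who counted transpositions in a replica calculation. The next lemma is a rigorous form of that calculation.

\begin{lemma}
\label{lem:spec}
Let $w$ have length $n$, with $n\to\infty$ and $n=o(d)$. For each $j\ge1$, $r^{j-1}\tr\sigma_w^j\to j^{j-1}/j!$ in $L^2$. If $\varphi(x)/x$ extends to a bounded continuous function on $[0,\infty)$, then $r^{-1}\tr\varphi(r\sigma_w)\to\int\varphi\,d\nu$ in probability.
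\end{lemma}

{\em Proof.} Let $J_i=\sum_{a<i}(a\,i)$ be the commuting Jucys--Murphy elements of $S_j$. Let $|\pi|$ be the least number of transpositions with product $\pi$. We use two standard facts~\cite{jucys}. First, $\prod_i(1+J_i/d)=\sum_\pi d^{-|\pi|}\pi$. Second, $\prod_i(d+J_i)$ acts in each irreducible representation as the product of $d+{\rm content}$ over the boxes of its Young diagram.

For one step, $K^\dagger K$ is the compression to $\mathbb C^d$ of a Haar-random projector of rank $d$ in $\mathbb C^D$. By Schur--Weyl duality, the mean $j$th tensor power of that projector is a scalar on each isotypic component. The scalar is the ratio of the dimensions of the corresponding $U(d)$ and $U(D)$ representations. By the hook-content formula, the mean is therefore $\prod_i(d+J_i)/(D+J_i)$. This operator commutes with tensor powers, so averaging the steps one at a time gives
\begin{equation}
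\E(\hat K_w^\dagger\hat K_w)^{\otimes j}=\prod_{i=1}^j\Big(\frac{1+J_i/d}{1+J_i/D}\Big)^n .
\end{equation}

Let $\pi\in S_j$ have cycle lengths $j_1,j_2,\dots$, and let $[\pi^{-1}]$ extract a coefficient in the group algebra. Each permutation $\pi'$ has trace $d^{j-|\pi'|}$ on $(\mathbb C^d)^{\otimes j}$. The first fact thus gives
\begin{equation}
\E\prod_a\tr\sigma_w^{j_a}
=[\pi^{-1}]\prod_i\frac{(1+J_i/d)^{n+1}}{(1+J_i/D)^n}
=[\pi^{-1}]\exp\Big(\sum_{l\ge1}a_l\,r^{-l}\sum_iJ_i^l\Big),
\label{eq:coef}
\end{equation}
where $a_l=(-1)^{l-1}l^{-1}r^l[(n+1)d^{-l}-nD^{-l}]$. Here $a_1\to1$, and $|a_l|\le(n+1)(cn)^{-l}$ for $l\ge2$.

Replace the explicit factor $r^{-l}$ in Eq.~\eqref{eq:coef} by $\zeta^l$, keeping $a_l$ fixed. The resulting analytic functions of $\zeta$ converge uniformly on the unit disc to $[\pi^{-1}]\exp(\zeta\sum_iJ_i)$. Each is divisible by $\zeta^{|\pi|}$, because every power of $\zeta$ carries one transposition. The quotients also converge uniformly, by the maximum principle.

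Now set $\zeta=1/r\to0$. Since $\sum_iJ_i$ is the sum of all transpositions, $r^{|\pi|}$ times Eq.~\eqref{eq:coef} tends to the number of minimal factorizations of $\pi$ into transpositions, divided by $|\pi|!$. A cycle of length $l$ has $l^{l-2}$ such factorizations~\cite{denes}, and those of disjoint cycles interleave freely. Hence
\begin{equation}
\E\prod_a r^{j_a-1}\tr\sigma_w^{j_a}\longrightarrow\prod_a\frac{j_a^{\,j_a-2}}{(j_a-1)!}.
\end{equation}
Taking one cycle, and then two equal cycles, proves convergence in $L^2$.

If $p_i$ are the eigenvalues of $\sigma_w$, the moments of $\sum_ip_i\delta_{rp_i}$ therefore converge in probability to those of $x\,\nu(dx)$. The limit has compact support, so the measures converge weakly in probability. Integrating $\varphi(x)/x$ finishes the proof. \hfill$\square$

Let $\lambda$ correspond to a resolution $\epsilon'$ in Eq.~\eqref{eq:R}, and put $\bar p=\lambda/r$. Lemma~\ref{lem:spec} gives, in probability,
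\begin{equation}
\tr\sigma_w\to1,\quad \tr\sigma_w^2\to0,\quad
\tr(\sigma_w-\bar p)_+\to1-\epsilon'^2,\quad
r^{-1}\tr\ln_+(\sigma_w/\bar p)\to R(\epsilon').
\label{eq:limits}
\end{equation}

We can also prove Eq.~\eqref{eq:sens}. For Haar inputs, $\E(1-\mathcal S)=\E[\tr\sigma_{\bm z}^2/\tr\sigma_{\bm z}]$ for any fixed record $\bm z$. This is at most $2\E\tr\sigma_{\bm z}^2+\Pr[\tr\sigma_{\bm z}<1/2]$. The first term is $O(T/d)$ by Lemma~\ref{lem:spec}. So is the second, by Lemma~\ref{lem:norm}(a), since $\tr\sigma_{\bm z}$ is an average of squared norms. Finally, $T/d=O(1/\Lambda)$.

\section{Upper bound in Theorem~\ref{thm:main}}
\label{app:upper}

Counting outputs gives $H_\epsilon\le\ln M+Th$. It remains to prove the asymptotic bound $H_\epsilon/\Lambda\le u+R(\epsilon)/u$ for each finite $u\in(0,s]$. We do so for any input ensemble independent of the circuit.

Let $n=\min(\lfloor u\ell\rfloor,T-1)$, and let $w$ list the last $n$ outcomes. Averaged over the earlier unitaries, the state at time $T-n$ is Haar distributed, by Eq.~\eqref{eq:inv}. It is independent of the last $n$ unitaries. By Lemma~\ref{lem:norm}(a), we may take $w$ uniform and independent of both, which changes the joint law by $o(1)$ in total variation. The output is then the ray of $g\sim\mathcal N(\sigma_w)$.

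We apply Shannon's random coding argument with reverse water-filling~\cite{ct}. Fix $\epsilon'<\epsilon$ and $\delta>0$ with $\epsilon'^2+\delta<\epsilon^2$, and write $R'=R(\epsilon')$. Given $\sigma_w$, decompose $g=y+\xi$ with independent
\begin{equation}
y\sim\mathcal N\big((\sigma_w-\bar p)_+\big),\qquad \xi\sim\mathcal N\big(\min(\sigma_w,\bar p)\big).
\end{equation}
The variances of $\|y\|^2$, $\|\xi\|^2$ and $\langle y|\xi\rangle$ are at most $\tr\sigma_w^2$. By Eq.~\eqref{eq:limits}, $F(g,y)\to1-\epsilon'^2$ in probability. In the eigenbasis of $\sigma_w$, the information density is
\begin{equation}
\imath(g,y)=\ln\frac{dP_{y|g}}{dP_y}=\sum_{p_i>\bar p}\Big(\ln\frac{p_i}{\bar p}+\frac{|g_i|^2}{p_i}-\frac{|\xi_i|^2}{\bar p}\Big).
\end{equation}
Its conditional mean is $\tr\ln_+(\sigma_w/\bar p)$, and its conditional variance is at most $4\tr\sigma_w/\bar p$. Hence $\imath/r\to R'$ in probability.

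Call $y$ good for $g$ if $F(g,y)\ge1-\epsilon'^2-\delta$ and $\imath(g,y)\le(R'+\delta)r$. With probability tending to one over $(\sigma_w,g)$, the good set has $P_{y|g}$-measure at least $1/2$. It then has $P_y$-measure at least $\frac12e^{-(R'+\delta)r}$.

For each $w$, draw $\lceil e^{(R'+2\delta)r}\rceil$ independent codewords from $P_y$. With probability tending to one, one of them is good for $g$. By Markov's inequality, for all but a vanishing fraction of circuits and inputs there is a choice of these codebooks that covers all but $o(1)$ of $\gen$ at fidelity $1-\epsilon'^2-\delta$. Their union has mean fidelity at least $1-\epsilon^2$ for large $d$, so
\begin{equation}
H_\epsilon(\gen)\le nh+(R'+2\delta)r+1=\Lambda\Big(u+\frac{R'+2\delta}{u}+o(1)\Big).
\end{equation}
Letting $\delta\to0$ and $\epsilon'\uparrow\epsilon$ gives the claim. \hfill$\square$

\section{Lower bound in Theorem~\ref{thm:main}}
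\label{app:lower}

\subsection{Choice of constants}

First let $s<\infty$. Write $L^*(R)$ for the right side of Eq.~\eqref{eq:law} as a function of $R$. It is continuous for $R>0$. Fix $0<L<L^*(R(\epsilon))$, and choose the following constants in order. None depends on $d$.

\begin{enumerate}
\item Choose $\epsilon'\in(\epsilon,1)$, $0<R_2<R_1<R(\epsilon')$ and $L_1,L_2$ with $L<L_1<L_2<L^*(R_2)$. Let $\lambda$ correspond to $\epsilon'$.
\item Choose $1-\epsilon'^2<f_1<f<1-\epsilon^2$ and $\alpha\in(f_1/f,1)$.
\item Choose an integer $k>2/f$ with
\begin{equation}
(k-1)L_2>kL_1,\qquad (k-1)(R_1-R_2)\ge\frac2\lambda\ln\frac1{1-\alpha}.
\label{eq:k}
\end{equation}
\item Choose $\kappa\in(0,1)$ with $\beta:=\big(\frac{1+\kappa}{1-\kappa}\big)^2f_1/f<\alpha$.
\item Choose an integer $I$ with $\gamma_{\kappa/k}I/(3s)>kL_1$.
\end{enumerate}

Define the best mean fidelity of a codebook of the given size,
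\begin{equation}
\mathcal V(\calE)=\sup_{|\mathcal C|\le e^{L\Lambda}}\ \E_{\psi\sim\calE}\max_{y\in\mathcal C}F(\psi,y).
\end{equation}
We will prove that
\begin{equation}
\E\big(\mathcal V(\gen)-f\big)_+\to0 .
\label{eq:goal}
\end{equation}
Since $f<1-\epsilon^2$, this implies $H_\epsilon>L\Lambda$ with probability tending to one.

\subsection{The tree of records}

A point $\omega$ consists of an input label and a record $\bm z$. For $M=\infty$, the label is the input state itself. Let $\mu$ be the uniform probability measure on points, with Haar measure on labels if $M=\infty$. The measure $\mu$ does not depend on the circuit. By Lemma~\ref{lem:norm}(a), its mean total variation distance from the Born law is $o(1)$.

Put $n_i=\lfloor iT/I\rfloor$ for $0\le i\le I$. A node at level $i$ is the set of points whose last $n_i$ outcomes form a given word $w$. It has measure $q^{-n_i}$. For $i<I$, its children are the nodes of level $i+1$ that it contains. For $i=I$, its children are its individual points. Let $\psi_i(\omega)$ be the normalized state at time $T-n_i$, so that $\psi_0(\omega)$ is the output.

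For a node $w$ at level $i\ge1$, set
\begin{equation}
r_i=\frac{d}{cn_i},\qquad \bar p_i=\frac\lambda{r_i},\qquad C_w=(1-\bar p_i\sigma_w^{-1})_+ .
\end{equation}
Call $\omega$ typical if, at every level $1\le i\le I$, its node $w$ satisfies
\begin{gather}
\tr\sigma_w\le2,\qquad \tr\ln_+(\sigma_w/\bar p_i)\ge R_1r_i,\label{eq:T1}\\
\langle\psi_0(\omega)|C_w|\psi_0(\omega)\rangle\le f_1 .\label{eq:T2}
\end{gather}

For a fixed record, $\psi_i(\omega)$ is Haar distributed and independent of $K_w$, after averaging over the earlier unitaries and the input. The output is therefore the ray of $g\sim\mathcal N(\sigma_w)$. Given $K_w$, the variable $g^\dagger C_wg$ has mean $\tr(\sigma_w-\bar p_i)_+$, and $\|g\|^2$ has mean $\tr\sigma_w$. Both have variance at most $\tr\sigma_w^2$. Since $I$ is fixed, Eq.~\eqref{eq:limits} gives
\begin{equation}
\E\mu(\text{atypical points})\to0 .
\label{eq:typ}
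\end{equation}

For a unit vector $y$, let $\mathcal B_y$ be the set of typical points with $F(\psi_0(\omega),y)\ge f$. We need to bound $\mu(\mathcal B_y)$ for all $y$ simultaneously.

\subsection{Trajectories that split together rarely end together}

A star at level $i$ is an ordered $k$-tuple of points that lie in one node of level $i$ and in pairwise different children of it. A star is clustered if all its points belong to $\mathcal B_y$ for some $y$. Let $\mathcal Z_i$ be the $\mu^{\otimes k}$-measure of the clustered stars at level $i$.

\begin{lemma}
\label{lem:star}
For $0\le i\le I$, $\E\mathcal Z_i=o(e^{-kL_1\Lambda})$.
\end{lemma}

{\em Proof.} The stars at level $i$ have total measure at most $e^{-(k-1)n_ih}$. By Fubini's theorem, we may fix the records of a star, and its labels if $M<\infty$, and bound the probability that it is clustered. This probability is over the circuit and the input states.

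Let $\Psi$ be the $d\times k$ matrix with columns $\psi_i(\omega_1),\dots,\psi_i(\omega_k)$. Call the star separated if $\|\Psi^\dagger\Psi-1\|\le\kappa$, where $\|\cdot\|$ is the operator norm. This holds if all pairwise overlaps have modulus at most $\kappa/k$.

{\em Stars that are not separated.} For $i<I$, any two of the records differ somewhere in the $n_{i+1}-n_i$ steps ending at time $T-n_i$. For large $d$ we have $d/(n_{i+1}-n_i)\ge I\Lambda/(3s)$. Apply Lemma~\ref{lem:norm}(b), conditionally on the states entering those steps. The choice of $I$ gives
\begin{equation}
\Pr[\text{not separated}]\le25k^2e^{-\gamma_{\kappa/k}I\Lambda/(3s)}=o(e^{-kL_1\Lambda}).
\label{eq:sep}
\end{equation}
For $i=I$, the columns are independent Haar states. The probability is then at most $k^2(1-\kappa^2/k^2)^{d-1}$, which is also $o(e^{-kL_1\Lambda})$ because $\Lambda=o(d)$.

{\em Separated stars at level $0$.} Such a star cannot be clustered. Otherwise we would have $2<kf\le\|\Psi^\dagger y\|^2\le1+\kappa$.

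{\em Separated stars at level $i\ge1$.} Let $w$ be the common node. For a nonzero $d\times k$ matrix $X$ with columns $X_a$, define
\begin{equation}
\varrho(X)=\frac{\tr X^\dagger C_wX}{\|X\|^2}.
\end{equation}
If the star is clustered, then Eq.~\eqref{eq:T1} holds. Moreover, for $X=\hat K_w\Psi$, Eq.~\eqref{eq:T2} gives
\begin{equation}
\tr X^\dagger C_wX\le f_1\sum_a\|X_a\|^2\le\frac{f_1}{f}\,\|X^\dagger y\|^2\le\frac{f_1}{f}\,\|X\|^2 .
\end{equation}
Thus $\varrho(\hat K_w\Psi)\le f_1/f$, a condition that no longer involves $y$.

We next compare $\Psi$ with a Gaussian matrix. If $G$ is Hermitian and $\|G-1\|\le\kappa$, right multiplication by $G^{\pm1/2}$ changes $\varrho$ by at most the factor $(1+\kappa)/(1-\kappa)$. For a separated and clustered star, the isometry $Q=\Psi(\Psi^\dagger\Psi)^{-1/2}$ therefore satisfies
\begin{equation}
\varrho(\hat K_wQ)\le\frac{1+\kappa}{1-\kappa}\,\frac{f_1}{f}.
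\label{eq:Q}
\end{equation}
The matrix $\Psi$ is independent of $K_w$. Multiplying $K_w$ on the right by a unitary preserves its law and leaves $\sigma_w$ and $C_w$ unchanged. In bounding the probability of Eqs.~\eqref{eq:T1} and~\eqref{eq:Q}, we may thus take $Q$ to be a Haar-random isometry independent of $K_w$.

Condition on a $K_w$ satisfying Eq.~\eqref{eq:T1}. Realize $Q$ through the polar decomposition $\Gamma=QG^{1/2}$ of a matrix with independent $\mathcal N(d^{-1}1)$ columns. The matrix $G$ is independent of $Q$, and $\|G-1\|\le\kappa$ with probability at least $1/2$ for large $d$. The probability of Eq.~\eqref{eq:Q} is therefore at most $2\Pr[\varrho(X)\le\beta]$, where now $X=\hat K_w\Gamma$ has independent $\mathcal N(\sigma_w)$ columns.

Since $\beta<\alpha$, there is a finite set of unit vectors $v\in\mathbb C^k$, independent of $d$, such that $\max_v\|Xv\|^2\ge(\beta/\alpha)\|X\|^2$ for every $X$. If $\varrho(X)\le\beta$, then $\tr X^\dagger C_wX\le\alpha\|Xv\|^2$ for one of these vectors. The law of $X$ and the trace are invariant under right multiplication by $U(k)$. Each $v$ thus gives the same probability as the first coordinate vector.

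Let $t_j$ be the eigenvalues of $\sigma_w/\bar p_i$. Markov's inequality and Gaussian integration give
\begin{align}
\Pr\big[\tr X^\dagger C_wX\le\alpha\|X_1\|^2\big]
&\le\E\exp\frac{\alpha\|X_1\|^2-\tr X^\dagger C_wX}{\bar p_i}\nonumber\\
&=\prod_j\big[\max(1,t_j)-\alpha t_j\big]^{-1}\max(1,t_j)^{-(k-1)}\nonumber\\
&\le(1-\alpha)^{-2r_i/\lambda}\,e^{-(k-1)R_1r_i}\le e^{-(k-1)R_2r_i}.
\end{align}
The last line uses $\max(1,t)-\alpha t\ge(1-\alpha)^t$ for $t\ge0$, then Eq.~\eqref{eq:T1}, and then Eq.~\eqref{eq:k}.

The separated stars therefore contribute $O(e^{-(k-1)(n_ih+R_2r_i)})$ to $\E\mathcal Z_i$. With $u=is/I\in(0,s]$,
\begin{equation}
\frac{n_ih+R_2r_i}{\Lambda}\to u+\frac{R_2}{u}\ge L^*(R_2)>L_2 .
\end{equation}
By Eq.~\eqref{eq:k}, this contribution is $o(e^{-kL_1\Lambda})$. Adding Eq.~\eqref{eq:sep} proves the lemma. \hfill$\square$

\subsection{From stars to codebooks}

By Lemma~\ref{lem:star}, with probability tending to one, $\mathcal Z_i\le e^{-kL_1\Lambda}$ for all $i$. Work on this event, and fix any $y$ with $\mu(\mathcal B_y)>0$.

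Assign to each node the $\mu$-mass of its intersection with $\mathcal B_y$. Start at the root, and move to a child whenever one carries at least a fraction $k^{-2}$ of the current mass. The descent ends with a mass $\mathfrak m\ge k^{-2(I+1)}\mu(\mathcal B_y)$.

If it ends at a single point, then $\mathfrak m\le1/(Mq^T)\le e^{-L_1\Lambda}$, because $L_1<m+s$. Otherwise it ends at a node of some level $i$, each of whose children carries less than a fraction $k^{-2}$. Draw $k$ independent points from $\mu$ conditioned on the intersection of this node with $\mathcal B_y$. They lie in different children with probability at least $1-\binom k2k^{-2}\ge1/2$, and they then form a clustered star. Hence $\mathfrak m^k/2\le\mathcal Z_i$.

In both cases $\mathfrak m\le2e^{-L_1\Lambda}$, so
\begin{equation}
\sup_y\mu(\mathcal B_y)\le2k^{2(I+1)}e^{-L_1\Lambda}.
\end{equation}
Since $L<L_1$, the typical points covered at fidelity $f$ by a codebook of size $e^{L\Lambda}$ have $\mu$-measure $o(1)$, uniformly in the codebook. Atypical points are negligible by Eq.~\eqref{eq:typ}, and so is the difference between $\mu$ and the Born law. This proves Eq.~\eqref{eq:goal} for $s<\infty$.

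\subsection{Arbitrary inputs and depths}

Now let $s\in[2\sqrt{R(\epsilon)},\infty]$, let the input ensemble be independent of the circuit, and fix $0<L<2\sqrt{R(\epsilon)}$. Put $T'=\min(T,\lfloor T_\star\rfloor)$. Conditioning on the state at time $T-T'$ expresses $\gen$ as a mixture of single-input ensembles generated by the last $T'$ steps. The mixing measure is independent of those steps.

The functional $(\mathcal V-f)_+$ is convex, since $\mathcal V$ is a supremum of linear functionals. Its mean on a single-input ensemble does not depend on the input, by Eq.~\eqref{eq:inv}. That mean tends to zero by the case $M=1$, $s=2\sqrt{R(\epsilon)}$ proved above, with the corresponding $f$. Hence Eq.~\eqref{eq:goal} holds for $\gen$. Together with Appendix~\ref{app:upper}, this proves Theorem~\ref{thm:main}. \hfill$\square$

\subsection{Short circuits and feed-forward}

Consider a single input, and fix $0<f<1-\epsilon^2$ and an integer $k>2/f$. Suppose that all pairs among the $q^T$ outputs have overlap of modulus at most $1/k$. As at level $0$ above, any state then has fidelity at least $f$ with fewer than $k$ outputs. If the Born law is also $o(1)$-close to uniform, a codebook has mean fidelity at most $f+k|\mathcal C|q^{-T}+o(1)$. Hence $H_\epsilon=Th-O(1)$.

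For $T=o(\ell)$, both conditions hold with probability tending to one by Lemma~\ref{lem:norm}, since $q^{2T}e^{-\gamma_{1/k}d/T}\to0$.

In the feed-forward model of Sec.~\ref{sec:avoid}, Lemma~\ref{lem:norm}(a) still holds along each record. The outputs are independent Haar rays, by Eq.~\eqref{eq:inv} at the last step. Both conditions therefore hold with probability tending to one when $Th=o(d)$.

\section{Proof of Theorem~\ref{thm:robust}}
\label{app:robust}

\subsection{Decay of the effective rank}

Fix an integer $b\ge1$. For a density matrix $\rho$ with eigenvalues $p_1\ge p_2\ge\cdots$, define
\begin{equation}
\Xi(\rho)=\sum_{i>b}p_i,\qquad \Phi(\rho)=\tr\frac{\rho}{1+b\rho}=\frac{d-\tr(1+b\rho)^{-1}}{b}.
\end{equation}
Both functions are concave and unitarily invariant, with values in $[0,1]$.

Consider one step with a fixed unitary and observable $O$. Let $\rho'$ be the state conditioned on its outcome. As in Ref.~\cite{fhh}, we use that $K_z\rho K_z^\dagger$ has the same spectrum as $\rho^{1/2}K_z^\dagger K_z\rho^{1/2}$. The latter operators sum to $\rho$. Grouping them by the first ancilla bit gives
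\begin{equation}
\pi_\pm\rho_\pm=\tfrac12\,\rho^{1/2}(1\pm O)\rho^{1/2},
\end{equation}
with probabilities $\pi_\pm$ and density matrices $\rho_\pm$. By concavity,
\begin{equation}
\E_z\Xi(\rho')\le\Xi(\rho),\qquad \E_z\Phi(\rho')\le\sum_\pm\pi_\pm\Phi(\rho_\pm).
\label{eq:conc}
\end{equation}

Put $Y=1+b\rho$, $Y_\pm=1+b\rho_\pm$ and $\Delta_\pm=Y_\pm-Y$. Then $\sum_\pm\pi_\pm\Delta_\pm=0$. Also $\pi_\pm Y_\pm\le Y$, so $Y_\pm^{-1}\ge\pi_\pm Y^{-1}$. The identity
\begin{equation}
Y_\pm^{-1}=Y^{-1}-Y^{-1}\Delta_\pm Y^{-1}+Y^{-1}\Delta_\pm Y_\pm^{-1}\Delta_\pm Y^{-1}
\end{equation}
now gives
\begin{equation}
\Phi(\rho)-\E_z\Phi(\rho')\ge\frac1b\sum_\pm\tr\big[Y^{-2}(\pi_\pm\Delta_\pm)Y^{-1}(\pi_\pm\Delta_\pm)\big]
\ge\frac b{16}\sum_{\substack{i,j>b\\ i\ne j}}p_ip_j|O_{ij}|^2 .
\label{eq:drop}
\end{equation}
For the last inequality, work in the eigenbasis of $\rho$. The off-diagonal entries of $\pi_\pm\Delta_\pm$ are $\pm\frac b2\sqrt{p_ip_j}\,O_{ij}$, and $1+bp_i\le2$ for $i>b$. Note also that the sum of $p_ip_j$ over distinct $i,j>b$ is at least $\Xi(\rho)^2-1/b$.

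Fix $n\le T$. Let $\rho_0$ be the mean state of the realized circuit at time $T-n$. Let $\rho_j$ be the mean state at time $T-n+j$, given the $j$ most recent outcomes. The state $\rho_j$ depends only on earlier unitaries and outcomes, and those outcomes are conditionally independent of the next unitary given the earlier ones. Equation~\eqref{eq:cond} thus applies to the eigenvectors of $\rho_j$.

Average Eq.~\eqref{eq:drop} over circuits and outcomes, and sum over the $n$ steps. By Jensen's inequality and Eq.~\eqref{eq:conc}, $\E[\Xi(\rho_j)^2]\ge(\E\Xi(\rho_n))^2$. We obtain
\begin{equation}
1\ge\frac{b\chi n}{16d}\Big[(\E\Xi(\rho_n))^2-\frac1b\Big],
\qquad\text{so}\qquad
(\E\Xi(\rho_n))^2\le\frac1b\Big(\frac{16d}{\chi n}+1\Big).
\label{eq:rank}
\end{equation}

\subsection{The codebook}

The unit sphere of a complex subspace of dimension at most $b$ has an $\epsilon/2$-net with at most $(5/\epsilon)^{2b}$ points. If $h>d$, then $\Lambda_\chi>d$, and a net of the whole space proves the theorem. For a single input and $T<\Lambda_\chi/h$, the bound $H_\epsilon\le Th$ suffices. In the remaining cases take
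\begin{equation}
n=\lceil\Lambda_\chi/h\rceil\le T,\qquad b=\lceil31\Lambda_\chi\delta^{-2}\epsilon^{-4}\rceil .
\end{equation}
Then $\Lambda_\chi\ge1$, $nh\le2\Lambda_\chi$ and $d/(\chi n)\le\Lambda_\chi$. Equation~\eqref{eq:rank} gives $\E\Xi(\rho_n)\le\frac34\delta\epsilon^2$. With probability at least $1-\delta$ over the circuit, the Born average of $\Xi(\rho_n)$ is therefore at most $\frac34\epsilon^2$.

For each word $w$ of the last $n$ outcomes, let $\Pi_w$ project on the leading $\min(b,d)$ eigenvectors of the corresponding $\rho_n$. Include in the codebook an $\epsilon/2$-net of the unit sphere of its range. An output $\psi$ with final word $w$ has infidelity at most $\langle\psi|(1-\Pi_w)|\psi\rangle+\epsilon^2/4$ with some codeword. The mean of the first term is the Born average of $\Xi(\rho_n)$, so the mean infidelity is at most $\epsilon^2$. Hence
\begin{equation}
H_\epsilon(\gen)\le nh+2b\ln(5/\epsilon)\le66\,\delta^{-2}\epsilon^{-4}\ln(5/\epsilon)\,\Lambda_\chi .
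\end{equation}
This proves Theorem~\ref{thm:robust}. \hfill$\square$

\subsection{Verification of the second-moment condition}

For a 2-design, $\E(U^\dagger ZU)^{\otimes2}=(D\,{\rm SWAP}-1)/(D^2-1)$. The left side of Eq.~\eqref{eq:cond} is then $D/(D^2-1)\ge1/D$. A diamond-norm error of $1/(2D)$ changes it by at most $1/(2D)$.

For the model~\eqref{eq:noise}, condition on $W_t$ and the earlier unitaries. Put $v=W_t|\psi,\bm0\rangle$ and $v'=W_t|\psi',\bm0\rangle$, which are orthonormal. For Pauli strings $P$ and $\Sigma$, the operator $e^{-i\eta P}\Sigma e^{i\eta P}$ equals $\Sigma$ if they commute. Otherwise it equals $\cos(2\eta)\Sigma+\sin(2\eta)\,i\Sigma P$.

Apply this twice to $Z$. The part that is odd in both random signs is $\sin^2(2\eta)\Sigma_2$, where $\Sigma_1=iZP_t$ and $\Sigma_2=i\Sigma_1P_t'$. It is present exactly when $\Sigma_1$ anticommutes with both $Z$ and $\Sigma_2$. Parts of different parity are orthogonal under the average over signs, so keeping only this part gives a lower bound.

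For each nonidentity string $\Sigma$, at least $D^2/4$ strings anticommute with both $Z$ and $\Sigma$. Thus the part is present with $\Sigma_2=\pm\Sigma$ with probability at least $1/(4D^2)$. Since $\sum_{\Sigma\ne1}|\langle v|\Sigma|v'\rangle|^2=D$, we conclude that
\begin{equation}
\E|\langle\psi|O_t|\psi'\rangle|^2\ge\frac{\sin^4(2\eta)}{4D},
\end{equation}
which is Eq.~\eqref{eq:cond} with $\chi=\sin^4(2\eta)/(4d_B)$.

\begin{thebibliography}{99}

\bibitem{ho} W. W. Ho and S. Choi, Exact emergent quantum state designs from quantum chaotic dynamics, Phys. Rev. Lett. {\bf 128}, 060601 (2022).

\bibitem{tran} Q. H. Tran, K. Chinzei, Y. Endo, and H. Oshima, Universality of many-body projected ensemble for learning quantum data distribution, arXiv:2601.18637.

\bibitem{quddpm} B. Zhang, P. Xu, X. Chen, and Q. Zhuang, Generative quantum machine learning via denoising diffusion probabilistic models, Phys. Rev. Lett. {\bf 132}, 100602 (2024).

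\bibitem{hdt} B. Zhang, P. Xu, X. Chen, and Q. Zhuang, Holographic deep thermalization for secure and efficient quantum random state generation, Nat. Commun. {\bf 16}, 6341 (2025).

\bibitem{mo} R. Mo, B. Zhang, and Q. Zhuang, Measurement-induced overconcentration in quantum generative models, arXiv:2607.10055.

\bibitem{fhh} L. Fidkowski, J. Haah, and M. B. Hastings, How dynamical quantum memories forget, Quantum {\bf 5}, 382 (2021).

\bibitem{deluca} A. De Luca, C. Liu, A. Nahum, and T. Zhou, Universality classes for purification in nonunitary quantum processes, arXiv:2312.17744.

\bibitem{lifetime} B. Zhang, F. Hu, R. Mo, T. Chen, H. E. T\"ureci, and Q. Zhuang, Scaling laws of quantum information lifetime in monitored quantum dynamics, Phys. Rev. X {\bf 16}, 021027 (2026).

\bibitem{lami} G. Lami, A. De Luca, X. Turkeshi, and J. De Nardis, Quantum state design and emergent confinement mechanism in measured tensor network states, arXiv:2504.16995.

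\bibitem{anza} F. Anza and J. P. Crutchfield, Quantum information dimension and geometric entropy, PRX Quantum {\bf 3}, 020355 (2022).

\bibitem{ly} F. Ledrappier and L.-S. Young, Dimension formula for random transformations, Commun. Math. Phys. {\bf 117}, 529 (1988).

\bibitem{gl} S. Graf and H. Luschgy, {\em Foundations of Quantization for Probability Distributions} (Springer, 2000).

\bibitem{bhh} F. G. S. L. Brand\~ao, A. W. Harrow, and M. Horodecki, Local random quantum circuits are approximate polynomial-designs, Commun. Math. Phys. {\bf 346}, 397 (2016).

\bibitem{ki} Y. Kawada and K. It\^o, On the probability distribution on a compact group. I, Proc. Phys.-Math. Soc. Japan {\bf 22}, 977 (1940).

\bibitem{jl} W. B. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, Contemp. Math. {\bf 26}, 189 (1984).

\bibitem{dh} K. Dykema and U. Haagerup, DT-operators and decomposability of Voiculescu's circular operator, Amer. J. Math. {\bf 126}, 121 (2004).

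\bibitem{jucys} A.-A. A. Jucys, Symmetric polynomials and the center of the symmetric group ring, Rep. Math. Phys. {\bf 5}, 107 (1974).

\bibitem{denes} J. D\'enes, The representation of a permutation as the product of a minimal number of transpositions, and its connection with the theory of graphs, Publ. Math. Inst. Hungar. Acad. Sci. {\bf 4}, 63 (1959).

\bibitem{ct} T. M. Cover and J. A. Thomas, {\em Elements of Information Theory}, 2nd ed. (Wiley, 2006), Chap.~10.

\end{thebibliography}

\end{document}
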